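# TROPICALLY CONVEX CLASSIFICATION: A MEAN PAYOFF GAME FOR THREE CLASSES, NP-HARD FOR FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boïté and Molfessis separate $n$ point clouds by a tropical hyperplane whose margin is given by a mean payoff game. We determine how far this can be improved if the decision regions are still required to be tropically convex and to partition the space. For three classes, their hyperplanes can have no positive margin while the best margin is arbitrarily large. We construct another game which gives the best margin, and we identify it with the limiting margin of linear classifiers on logarithmic paper. For every fixed $n\ge4$, with the dimension part of the input and integer data written in binary, it is NP-hard to distinguish clouds separable with margin $1$ from clouds that are not separable at all. Polynomial-time reductions to games therefore stop at three classes, unless NP = coNP. Finally, for fixed $n$ and integer data bounded by $R$, we compute the best margin in pseudo-polynomial time. Under the Strong Exponential Time Hypothesis, the exponent of $R$ in any such algorithm is at least $(n-2)(n-3)/2$.

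## 1. Introduction

We work over $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. The maximum $\vee$, the addition of a scalar, the exponential and the logarithm act on vectors entry by entry. The indicator vector of $S\subset[d]$ is written $\mathbf 1_S$.

**Definition 1.** A *tropical cone* is a subset of $\mathbb R^d$ stable under $\vee$ and under the addition of scalars. The smallest one containing $Y$ is $\operatorname{Span}(Y)$. Distances and balls refer to the *tropical norm* $\|u\|=\max u-\min u$.

**Definition 2.** Let $X^1,\dots,X^n\subset\mathbb R^d$ be nonempty point clouds with $p$ points in total, where $n,d\geq2$. A *convex classifier* is a partition of $\mathbb R^d$ into tropical cones $C^1,\dots,C^n$. It *separates* the clouds if $X^k\subset C^k$ for all $k$. It has *margin at least* $\nu>0$ if each $C^k$ contains the open ball of radius $\nu$ around each point of $X^k$. We write $\nu^*$ for the supremum of these margins over all convex classifiers, with $\nu^*=0$ if there is none.

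**The convex classification problem.** We want to compute $\nu^*$. Boïté and Molfessis [2] consider *parametrized hyperplanes*. They choose an apex $a$, distribute the coordinates among sets $I^1,\dots,I^n$, and assign $x$ to the class that owns the largest coordinate of $x-a$. With ties broken by a fixed order, this is a convex classifier. They obtain the margin $-\lambda$, where $\lambda$ is the eigenvalue of a Shapley operator, whenever $\lambda<0$ [2, Propositions 21 and 23]. This margin is optimal among parametrized hyperplanes, but other convex classifiers can do much better.

**Example 3.** Let $n=d=3$ and $t>0$, and let $X^k$ consist of the point $x^k=-t\mathbf 1_{\{k\}}$. Assigning $x$ to the index of its smallest coordinate is a convex classifier with margin $t$. Suppose a parametrized hyperplane had a positive margin. Since $x^k\vee x^l=0$, the largest coordinate of $-a$ would lie in $I^k\cup I^l$ for all three pairs $\{k,l\}$, which is impossible.

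In the following theorem, the dimension is part of the input. In the complexity statements, coordinates are integers of $[-R,R]$ written in binary.

**Theorem 4.**

1. *For $n\le3$, $\nu^*$ is the smallest escape rate of an explicit Shapley operator. Comparing it with a rational number reduces in polynomial time to mean payoff games.*
2. *For every fixed $n\ge4$, it is NP-hard to distinguish clouds with $\nu^*\geq1$ from clouds that no convex classifier separates. Under the Strong Exponential Time Hypothesis (SETH), this cannot be done in time $R^{(n-2)(n-3)/2-\varepsilon}(dp)^{O(1)}$ for any $\varepsilon>0$. If $n$ is part of the input, the problem is NP-hard already for $R=544$.*
3. *For every fixed $n$, $\nu^*$ can be computed in time polynomial in $d$, $p$ and $R$, and deciding $\nu^*\geq 1$ is in NP.*

Mean payoff games lie in NP ∩ coNP [16], so (1) does not extend to four classes unless NP = coNP. A quasi-polynomial algorithm for these games is announced in [11]; we do not use it.

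**Remark 5.** Tropical SVMs go back to Gärtner and Jaggi [4]; see also [15]. These works, like [2], use the sectors of one hyperplane. Partitions into two tropically convex sets are classified in [6]. The closest hardness result we know is that of Loho and Végh [10], who encode Boolean formulas in the ties of non-strict signed tropical inequalities. A positive margin excludes such ties at the data points. Here the difficulty comes from requiring the regions to fill the space.

## 2. Classification With at Most Three Classes

The number of classes is arbitrary until Section 2.4.

### 2.1. Walls and holes.

We use two classical facts. *Gordan's theorem* says that a finite system of strict homogeneous linear inequalities is solvable unless a nontrivial nonnegative combination of its rows vanishes. *Maslov's sandwich* says that, for $\beta>0$,
$$\max_{j\le s}a_j\le\beta^{-1}\log\sum_{j\le s}e^{\beta a_j}\le\max_{j\le s}a_j+\beta^{-1}\log s.\tag{2.1}$$
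In particular, if $V\ne0$ lies in the classical cone generated by $e^{\beta Y}$, then $\beta^{-1}\log V$ is within distance $\beta^{-1}\log|Y|$ of $\operatorname{Span}(Y)$.

A vector $F\in\mathbb R_{\max}^d$ defines the form $F(x)=\max_i(F_i+x_i)$. Its *support* is the set of indices of its finite entries.

**Definition 6.** A *wall system* is a family $F=(F^{kl})_{k\neq l}$ of vectors of $\mathbb R^d_{\max}$ with nonempty supports. It is *signed* if $F^{kl}$ and $F^{lk}$ always have disjoint supports. Class $k$ *beats* $l$ at $x$ if $F^{kl}(x)>F^{lk}(x)$. A *hole* is a point of $\mathbb R^d$ where every class is beaten by some other class. The system has *margin at least* $\nu\in\mathbb R$ if
$$F^{kl}(x)\ge\nu+F^{lk}(x)\qquad\text{for all }k\neq l\text{ and }x\in X^k.\tag{2.2}$$
The *level* of $x$ in the wall $\{k,l\}$ is $M^{kl}(x)=F^{kl}(x)\vee F^{lk}(x)$.

The function $F^{kl}(x)-F^{lk}(x)$ is $1$-Lipschitz, and its strict and non-strict superlevel sets are tropical cones.

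**Lemma 7.** *Class $k$ beats $l$ at $x=x^1\vee\dots\vee x^s$ if and only if it beats $l$ at every $x^j$ of maximal level in the wall $\{k,l\}$.*

*Proof.* Class $k$ beats $l$ at $x$ exactly when $F^{lk}(x^j)<M^{kl}(x)$ for all $j$. This is automatic when the level of $x^j$ is not maximal. Otherwise it says that $k$ beats $l$ at $x^j$. □

Let $\beta\to\infty$ along a sequence, and let $w_\beta\in\mathbb R^d$ have positive and negative parts $w_\beta^\pm$. We call $(F,F')$ the *tropical limit* of $w_\beta$ if $\beta^{-1}\log w_\beta^+\to F$ and $\beta^{-1}\log w_\beta^-\to F'$ in $\mathbb R^d_{\max}$. By compactness, if $\|w_\beta\|_\infty=1$, then a subsequence has a tropical limit with $F\vee F'\not\equiv-\infty$.

**Lemma 8.** *Let $(F,F')$ be a tropical limit with $F\vee F'\not\equiv-\infty$. Then $F$ and $F'$ have disjoint supports. If $w_\beta\cdot e^{\beta x}\ge0$ for arbitrarily large $\beta$, then $F(x)\ge F'(x)$. If $F\geq F'$ on the open ball of radius $\nu>0$ around $x$, then $F\not\equiv-\infty$ and $F(x)\ge\nu+F'(x)$.*

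*Proof.* If $F_i$ is finite, then $(w_\beta)_i$ is eventually positive, so $F'_i=-\infty$. The second claim follows from (2.1). For the third, evaluate at $x+\mu\mathbf 1_S$, where $S$ is the support of $F'$, and let $\mu$ increase to $\nu$. □

The next statement is the tropical counterpart of a description of Euclidean convex partitions by León and Ziegler [8, Lemma 4.5].

**Proposition 9.** *Let $\nu>0$. There is a convex classifier with margin at least $\nu$ if and only if there is a signed wall system with no hole and with margin at least $\nu$.*

*Proof.* Take such a system and let $\omega=(1,2,\dots,d)$. Given $x$, for small $\varepsilon>0$ each level of $x+\varepsilon\omega$ is attained at a single index, independent of $\varepsilon$. Thus, of any two classes, one beats the other there. As there is no hole, exactly one class $k$ beats all the others, and we put $x$ in $C^k$. Translation by $\varepsilon\omega$ commutes with $\vee$, so $C^k$ is a tropical cone. The margin follows from (2.2) and the Lipschitz property.

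Conversely, take a classifier, a pair $k<l$, and nonempty finite sets $Y\subset C^k$ and $Y'\subset C^l$. Their spans are disjoint and compact modulo scalars, hence at positive distance. For large $\beta$, the cones generated by $e^{\beta Y}$ and $e^{\beta Y'}$ therefore meet only at $0$. Gordan's theorem gives $w_\beta$, with $\|w_\beta\|_\infty=1$, positive on $e^{\beta Y}$ and negative on $e^{\beta Y'}$.

Let $Y$ and $Y'$ exhaust countable dense subsets of $C^k$ and $C^l$, let $\beta\to\infty$, and extract a tropical limit $(F^{kl},F^{lk})$. By Lemma 8 and continuity, $F^{kl}\ge F^{lk}$ on $C^k$, and the reverse holds on $C^l$. Doing this for all pairs gives a system without holes. By Lemma 8, it is a signed wall system with margin at least $\nu$. □

### 2.2. A bottleneck Shapley operator.

**Definition 10.** A family $(F^{kl})$ is *ultrametric* if $F^{kl}\le F^{km}\vee F^{ml}$ for all distinct $k,l,m$. The *bottleneck closure* of a family $D$ is
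$$\overline D{}^{kl}_i=\min_{k=k_0,k_1,\dots,k_s=l}\ \max_{0\le j<s}D_i^{k_jk_{j+1}},$$
where the minimum is over simple paths on the set of classes. It is the largest ultrametric family below $D$. For a wall system $F$, we set
$$G(F)^{lk}_i=\min_{x\in X^k}\big(F^{kl}(x)-x_i\big),\qquad\mathcal B(F)=\overline{G(F)}.$$

The map $\mathcal B$ takes finite values, is non-decreasing, and commutes with the addition of scalars. It is thus a non-expansive, piecewise affine Shapley operator on $\mathbb R^{n(n-1)d}$. By Kohlberg's theorem [7], there are $v,\eta$ with $\mathcal B(v+t\eta)=v+(t+1)\eta$ for all large $t$. The vector $\eta=\lim_m\mathcal B^m(0)/m$ lists the *escape rates*. We write $\chi$ for its smallest entry.

**Proposition 11.** *The largest margin of an ultrametric wall system is $\chi$. It is attained by a system with finite entries.*

*Proof.* Condition (2.2) reads $\nu+F\le G(F)$. For ultrametric $F$, it implies $\nu+F\le\mathcal B(F)$. The finite vector $F'=\mathcal B(F)$ then satisfies $\nu+F'\le\mathcal B(F')$, and iterating gives $\nu\le\chi$.

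Conversely, for large $t$ the vector $F=v+t\eta$ lies in the image of $\mathcal B$, so it is ultrametric. It satisfies $\chi+F\le\mathcal B(F)\le G(F)$. □

**Remark 12.** Taking $F=0$ shows that $\chi\ge0$. A parametrized hyperplane gives the ultrametric system $F^{kl}(x)=\max_{i\in I^k}(x_i-a_i)$, which does not depend on $l$. Hence $\chi$ is at least the margin of [2]. Bottleneck paths also serve to make pairwise comparisons consistent in Schulze's voting rule [13].

### 2.3. Linear machines on log paper.

A *linear machine* $(w^1,\dots,w^n)$ assigns $x$ to the class maximizing $w^k\cdot e^{\beta x}$. It has margin at least $\nu>0$ if $k$ is the only maximizer on the open ball of radius $\nu$ around each point of $X^k$. Let $\nu_\beta$ be the supremum of these margins, or $0$ if there is none.

Tropical limits of single hyperplanes are studied in [2, Section 3.3]. Comăneci and Joswig [3] relate power diagrams to tropical Voronoi diagrams. The following statement concerns the optimal margin.

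**Proposition 13.** *With $\delta=\beta^{-1}\log((n-1)d)$, we have $|\nu_\beta-\chi|\le\delta$. Moreover, $\chi\le\nu^*$.*

*Proof.* Let $F$ be finite and ultrametric with margin $\chi$, and put $w^k=\sum_{m\ne k}e^{\beta F^{km}}$. Since $e^{\beta F^{lm}}\le e^{\beta F^{lk}}+e^{\beta F^{km}}$, we get
$$w^k-w^l\ge e^{\beta F^{kl}}-(n-1)e^{\beta F^{lk}}.$$
Thus $(w^k-w^l)\cdot e^{\beta y}>0$ whenever $F^{kl}(y)-F^{lk}(y)>\delta$. This gives $\nu_\beta\ge\chi-\delta$.

Conversely, take a machine with margin at least $\nu>0$, and put $D^{kl}=\beta^{-1}\log(w^k-w^l)^+$. For $x\in X^k$ and $0<\mu<\nu$, evaluate the machine at $x+\mu\mathbf 1_S$, where $S$ is the support of $D^{lk}$. By (2.1), $D$ has margin at least $\nu-\beta^{-1}\log d$. Summing differences along a path gives $\overline D\le D\le\overline D+\beta^{-1}\log(n-1)$. So $\overline D$ is an ultrametric wall system with margin at least $\nu-\delta$, and $\nu\le\chi+\delta$.

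Finally, suppose $\chi>0$. Take machines whose margins tend to $\chi$ as $\beta\to\infty$, and extract tropical limits of all the normalized differences $w^k-w^l$. By Lemma 8, we get a signed wall system with margin at least $\chi$. At each $x$, some class is a maximizer for arbitrarily large $\beta$, and it is unbeaten in the limit. Proposition 9 concludes. □

### 2.4. Optimal margin for three classes.

**Theorem 14.** *If $n\le3$, then $\nu^*=\chi=\lim_{\beta\to\infty}\nu_\beta$.*

*Proof.* Let $F$ be a wall system with no hole and with margin at least $\nu>0$. We must show that $\chi\ge\nu$. For $n=2$, every system is ultrametric. So let $n=3$, with classes indexed modulo $3$.

*Step 1: a dual certificate.* Fix $0<\mu<\nu$, and take $\beta$ with $\beta(\nu-\mu)>\log(2^{d+1}p)$. By Proposition 13, it suffices to prove $\nu_\beta\geq\mu$. Put
$$Y^k=\{x+\mu\mathbf 1_S:\ x\in X^k,\ S\subset[d]\},$$
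and let $\Gamma^k$ be the classical cone generated by $e^{\beta Y^k}$. It contains $e^{\beta y}$ for every $y$ within distance $\mu$ of $X^k$. On $\operatorname{Span}(Y^k)$ we have $F^{kl}-F^{lk}\ge\nu-\mu$. Hence (2.1) gives:

(∗) *If $A,J\ge0$ and $0\ne A+J\in\Gamma^k$, then $k$ beats both other classes at $\beta^{-1}\log(A\vee J)$.*

In particular, distinct cones $\Gamma^k$ meet only at $0$.

Suppose $\nu_\beta<\mu$. Then the inequalities $(w^k-w^l)\cdot e^{\beta y}>0$, for $l\neq k$ and $y\in Y^k$, have no common solution. Gordan's theorem gives vectors $V^{kl}\in\Gamma^k$, not all zero, with
$$\textstyle\sum_{l\ne k}V^{kl}=\sum_{l\neq k}V^{lk}\quad\text{for all }k.$$
None of them is zero. Indeed, if $V^{lk}=0$ and $m$ is the third class, then $V^{kl}+V^{km}=V^{mk}$, so these three vanish. Then $V^{lm}=V^{ml}$, and these vanish too. All six vectors thus have positive entries.

The difference $J=V^{k,k+1}-V^{k+1,k}$ does not depend on $k$. With $A_k=\min(V^{k,k+1},V^{k+1,k})$, we have $V^{k,k+1}=A_k+J^+$ and $V^{k+1,k}=A_k+J^-$. Let $a_k,u,v$ be the images of $A_k,J^+,J^-$ under $\beta^{-1}\log$.

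Call wall $k$ *positive* at a point where $k$ beats $k+1$, and *negative* where $k+1$ beats $k$. Write $M_k$ for its level. By (∗),
$$\begin{aligned}&\text{wall $k$ is positive at $a_k\vee u$ and at $a_{k-1}\vee v$,}\\&\text{wall $k$ is negative at $a_k\vee v$ and at $a_{k+1}\vee u$.}\end{aligned}\tag{2.3}$$
Replace the infinite entries of $a_k,u,v$ by very negative numbers, then add a small constant to $u$. This preserves (2.3). We choose the constant so that no difference $M_k(u)-M_l(v)$ lies in the countable additive group generated by the numbers $M_i(a_j)$.

*Step 2: finding a hole.* It suffices to find a point where the three walls have the same sign. Call wall $k$ *forward* if $M_k(u)>M_k(v)$, and *backward* otherwise. The wall has opposite signs at $a_k\vee u$ and $a_k\vee v$, so Lemma 7 gives $M_k(a_k)<M_k(u\vee v)$. The same lemma and (2.3) then give the following.

- A forward wall $k$ is positive at $u$ and negative at $a_{k+1}$, and $M_k(a_{k+1})>M_k(u)$. It is positive at $a_{k-1}$ if $M_k(a_{k-1})\ge M_k(v)$.
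- A backward wall $k$ is negative at $v$ and positive at $a_{k-1}$, and $M_k(a_{k-1})>M_k(v)$.

If the three walls are of the same kind, then $u\vee v$ is a hole. Reversing the cyclic order of the classes exchanges $u$ with $v$, and forward with backward. So we may assume that walls $1$ and $2$ are forward and wall $3$ is backward. For $r,s<0$, consider
$$x(r,s)=u\vee v\vee(r+a_3)\vee(s+a_2).$$
Put $r_0=M_2(u)-M_2(a_3)<0$ and $s_0=M_3(v)-M_3(a_2)<0$. At $x(r,s)$:

- wall $2$ has the sign of $r_0-r$;
- wall $3$ has the sign of $s-s_0$;
- wall $1$ has the sign of $\max\big(M_1(u),\,r+M_1(a_3)\big)-s-M_1(a_2)$.

Each assertion holds when the corresponding number is nonzero. By our choice of $u$, the last number is nonzero at $(r_0,s_0)$. Near this point, wall $1$ therefore has a constant sign, while walls $2$ and $3$ take all four pairs of signs. This produces a hole, a contradiction. □

*Proof of Theorem 4(1).* By Proposition 11, $\chi\ge\nu$ holds exactly when (2.2) and the ultrametric inequalities have a finite solution $F$. They form a tropical linear system of polynomial size. Such a system has a finite solution if and only if all states of its associated mean payoff game are winning [1, Corollary 3.4]. □

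## 3. Lower Bounds From Four Classes On

In this section $n\ge4$, the classes are numbered $0,\dots,n-1$, and $Q=(n-2)(n-3)/2$.

The idea is the following. Give each class $k\ne0$ a linear score $g_k$, and assign to class $0$ the points where all scores are negative. If at most two scores are ever positive together, we may compare $g_k$ with $e^{\beta\theta_{kl}}g_l$, for arbitrary $\theta_{kl}$, without creating a hole. After rescaling the scores, $Q$ of these parameters remain. We store a truth assignment in their digits.

The digits are read by iterating $t\mapsto|t|-c$, a folding device familiar from depth separations for neural networks [14]. Hardness caused by a single non-convex parameter has a classical precedent in [12].

### 3.1. Encoding a formula.

Let $\varphi$ be a CNF formula with nonempty clauses, padded to have $Qr$ variables. Split them into groups $z_1,\dots,z_r$, one for each pair $2\le k<l\le n-1$. We omit the group from the notation. Put
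$$K=2r+15,\qquad W=2^rK,\qquad c_j=2^{r-j}K\quad(1\le j<r).$$

**Coordinates.** They are arranged in *blocks*. A block $U$ has a *type* $\tau(U)$, which is a set of two or three classes containing $0$. It has one coordinate $(U,k)$ for each $k\in\tau(U)$. We use:

- a block $O$ of type $\{0,1\}$, and a block $Z_m$ of type $\{0,m\}$ for each $m\neq0$;
- for each variable $z_j$, blocks $P_j^+$ and $P_j^-$ of type $\{0,1\}$, representing $z_j$ and $\neg z_j$;
- for each group $(k,l)$, three pairs of *twin* blocks: $U_1,U_1'$ of type $\{0,1,k\}$, then $U_2,U_2'$ of type $\{0,k,l\}$, and $U_3,U_3'$ of type $\{0,l,1\}$.

**Constraints.** Introduce a real unknown $y_k(U)$ for each block $U$ and each nonzero $k\in\tau(U)$. For each group $(k,l)$, we impose the *links*
$$\begin{aligned}y_1(U_1)&=y_1(O),&y_1(U_1')&=y_1(P_1^+),\\y_k(U_2)&=y_k(U_1),&y_k(U_2')&=y_k(U_1'),\\y_l(U_3)&=y_l(U_2),&y_l(U_3')&=y_l(U_2'),\\y_1(P_1^-)&=y_1(U_3),&y_1(O)&=y_1(U_3'),\end{aligned}$$
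and, for $j<r$, the *folds*
$$y_1(P^+_{j+1})\le\max_\pm y_1(P_j^\pm)-c_j,\qquad y_1(P_{j+1}^-)\le\min_\pm y_1(P_j^\pm)+c_j.$$
For each clause we impose $y_1(O)\le\max_Py_1(P)-K$, where $P$ ranges over the blocks of its literals.

Split each equality and each minimum into two inequalities. Every constraint then reads
$$y_k(U)\le b+\max_{V\in\mathcal V}y_k(V),\tag{3.1}$$
with $U\notin\mathcal V$ and $|b|\le W/2$. The types of the blocks involved intersect exactly in $\{0,k\}$.

**Points.** We define *raw points* of $\mathbb R^d_{\max}$. Unspecified entries are $-\infty$.

(a) For each block $U$ and each ordered pair $k\ne l$ in $\tau(U)$, class $k$ receives the point with $0$ at $(U,k)$ and $1$ at $(U,l)$. If $U$ has a third coordinate, we take two such points, with third entries $2$ and $3$.

(b) For each constraint (3.1), class $k$ receives the point with $0$ at $(U,k)$ and $b+1$ at each $(V,0)$, $V\in\mathcal V$.

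(c) Each class $m\ne0$ receives the point with $0$ at $(Z_m,0)$. For each coordinate $i$ of a block whose type omits $m$, class $0$ receives the point with $0$ at $(Z_m,0)$ and at $i$.

The finite entries of a raw point include $0$ and differ by at most $W$. The clouds $X^k$ are the images of the raw points under
$$\pi(x)=x\vee(\max x-8W)\mathbf 1_{[d]}.$$
They have integer entries in $[-8W,W]$ and are computable in polynomial time.

### 3.2. From an assignment to a classifier.

**Proposition 15.** *If $\varphi$ is satisfiable, then $\nu^*\ge1$.*

*Proof. Step 1: solving the constraints.* In a group $(k,l)$, let $s_j=1$ if $z_j$ is true, and $s_j=-1$ otherwise. Put $t_r=s_rK$ and $t_j=s_j(t_{j+1}+c_j)$ for $j<r$. By downward induction, $t_j$ has sign $s_j$ and
$$K\le|t_j|\le(2^{r-j+1}-1)K.$$
In particular, $t_{j+1}=|t_j|-c_j$. Set $y_1(O)=y_m(Z_m)=0$ and $y_1(P_j^\pm)=\pm t_j$. The folds and clauses hold. The links hold if we set
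$$\begin{aligned}y_1(U_1)=y_k(U_1)=y_k(U_2)&=0,&y_l(U_2)=y_l(U_3)=y_1(U_3)&=-t_1,\\y_1(U'_1)=y_k(U'_1)=y_k(U'_2)&=t_1,&y_l(U'_2)=y_l(U'_3)=y_1(U'_3)&=0.\end{aligned}$$
Let $\theta_{kl}=t_1$ for this group, and let $\theta_{0l}=\theta_{1l}=0$ for all $l$. All these numbers lie in $[-W,W]$, and
$$y_k(U)=\theta_{kl}+y_l(U)\quad\text{whenever }1\le k<l\text{ and }k,l\in\tau(U).\tag{3.2}$$

*Step 2: building the walls.* Let $g_0=0$. For $k\neq0$, define the classical linear form
$$g_k(\xi)=\sum_{U:\,k\in\tau(U)}e^{\beta y_k(U)}(\xi_{U,0}-\xi_{U,k})-e^{4\beta W}\sum_{U:\,k\notin\tau(U)}\ \sum_{m\in\tau(U)}\xi_{U,m}.$$
For $k<l$, put $f^{kl}=-f^{lk}=g_k-e^{\beta\theta_{kl}}g_l$. Let $(F^{kl},F^{lk})$ be the tropical limit of $f^{kl}$. Using (3.2) and reading off leading terms, we find for all $k\ne l$:

- If $k,l\in\tau(U)$, the only finite entries of $F^{kl}$ and $F^{lk}$ on $U$ are $F^{kl}_{U,l}=F^{lk}_{U,k}\in[-W,W]$. When $l=0$, this value is $y_k(U)$.
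- If $\tau(U)$ contains $k$ but not $l$, then $F^{kl}\ge3W$ and $F^{lk}=-\infty$ throughout $U$.
- All entries are at most $5W$.

The blocks $Z_m$ ensure that the supports are nonempty, so $F$ is a signed wall system.

*Step 3: there is no hole.* Let $e^{3\beta W}>d$ and $\xi>0$, and let $U$ contain a largest coordinate of $\xi$. Then $g_k(\xi)<0$ for all $k\notin\tau(U)$. So at most two scores are positive.

It follows that some class $k$ has $f^{kl}(\xi)\ge0$ for all $l\neq k$. We take $k=0$ if no score is positive, the class with positive score if there is one, and a winner of the comparison if there are two. Applying this to $\xi=e^{\beta x}$, Lemma 8 shows that $x$ is not a hole.

*Step 4: the margin.* Let $x$ be a raw point of class $k$, and let $l\ne k$. Every block meeting the support of $x$ has $k$ in its type. If one of these types omits $l$, then
$$F^{kl}(x)\ge\max x+2W\qquad\text{and}\qquad F^{lk}(x)\le\max x+W.$$
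Otherwise there are three cases.

- The point is of kind (a). Then $F^{kl}(x)-F^{lk}(x)=x_{U,l}-x_{U,k}\ge1$.
- It is of kind (b), and $l=0$. The difference is at least $1$ by (3.1).
- It is the first point of (c), and $l=0$. Then $F^{lk}(x)=-\infty$.

In every case, $F^{kl}(x)\ge\max x-2W$. Passing to $\pi(x)$ only adds terms bounded by $\max x-3W$. So (2.2) holds with $\nu=1$, and Proposition 9 concludes. □

### 3.3. From a classifier to an assignment.

Let $F$ be any wall system with a positive margin. Write $\mathbf e_i$ for the vector with $0$ at $i$ and $-\infty$ elsewhere. Then $\pi(x)=\bigvee_i(x_i+\pi(\mathbf e_i))$, where $i$ ranges over the support of $x$.

Fix a wall $\{k,l\}$. The *weight* of coordinate $i$ is $M^{kl}(\pi(\mathbf e_i))$. The coordinate *favours* $k$ if $k$ beats $l$ at $\pi(\mathbf e_i)$. It *leads* at $x$ if it maximizes $x_i$ plus the weight. By Lemma 7, $k$ beats $l$ at $\pi(x)$ exactly when all leading coordinates favour $k$.

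For $k,l\in\tau(U)$, let $\gamma^{kl}(U)$ be the larger of the weights of $(U,k)$ and $(U,l)$. We now define $y_k(U)=\gamma^{k0}(U)$.

**Lemma 16.**

1. *Let $k\neq l$ belong to $\tau(U)$. In the wall $\{k,l\}$, the coordinate $(U,l)$ favours $k$, the coordinate $(U,k)$ favours $l$, and their weights differ by less than $1$. The third coordinate, if any, has weight less than $\gamma^{kl}(U)-2$.*
2. *Every constraint (3.1) holds with $b$ replaced by $b+2$.*
3. *If $m\notin\tau(U)$, then every coordinate of $U$ favours $0$ in the wall $\{0,m\}$.*

*Proof.* (1) The third coordinate cannot favour both classes. It therefore fails to lead at one of the two points (a) for $\{k,l\}$ with third entry $3$. So its weight plus $3$ is less than $\gamma^{kl}(U)+1$. In particular, it does not lead at the two points with third entry $2$.

Consider these two points, or the two points (a) if $U$ has no third coordinate. If $(U,k)$ led at the point of class $k$, it would also lead at the point of class $l$, and would favour both classes. Hence only $(U,l)$ leads at the point of class $k$. It favours $k$, and its weight plus $1$ exceeds that of $(U,k)$. Exchanging $k$ and $l$ gives the rest.

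(2) In the wall $\{k,0\}$, the coordinate $(U,k)$ favours $0$, so it does not lead at the point (b). Its weight exceeds $y_k(U)-1$. Thus $y_k(U)-1<b+1+\max_Vy_k(V)$.

(3) The first point of (c) shows that $(Z_m,0)$ favours $m$. At the other points of (c), the coordinate $i$ must therefore lead and favour $0$. □

So far, each wall is constrained separately. The absence of holes couples them.

**Lemma 17.** *Suppose that $F$ has no hole. Let $U,U'$ be twins of type $\{0,k,l\}$, and put $\Delta_m(U)=y_m(U')-y_m(U)$ for $m\in\{k,l\}$. Then $|\Delta_k(U)-\Delta_l(U)|\le4$.*

*Proof.* Suppose, by symmetry, that $\Delta_k(U)-\Delta_l(U)>4$. Choose $s$ with
$$s+\Delta_k(U)>2\qquad\text{and}\qquad s+\Delta_l(U)<-2.$$
Let $x$ have entries $0,1,2$ at $(U,k),(U,l),(U,0)$. Let $x'$ have entries $0,1,2$ at $(U',0),(U',k),(U',l)$. All their other entries are $-\infty$.

By Lemma 16(1), at either point, each wall between two of the classes $0,k,l$ is won by the class with the smaller entry. Its level lies in $[\gamma,\gamma+2]$, where $\gamma$ refers to that wall and that block. Now apply Lemma 7 at $\pi(x)\vee(s+\pi(x'))$.

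- Class $k$ beats $l$, since it does so at both terms.
- Class $l$ beats $0$, since the first term has the higher level in this wall.
- Class $0$ beats $k$, since the second term has the higher level in this wall.
- Class $0$ beats all remaining classes, by Lemma 16(3).

This point is a hole, a contradiction. □

**Proposition 18.** *If $\nu^*>0$, then $\varphi$ is satisfiable.*

*Proof.* By Proposition 9, we may take $F$ without holes. In a group $(k,l)$, consider the list
$$y_1(P_1^+)-y_1(O),\ \ \Delta_1(U_1),\ \ \Delta_k(U_1),\ \ \Delta_k(U_2),\ \ \Delta_l(U_2),\ \ \Delta_l(U_3),\ \ \Delta_1(U_3),\ \ y_1(O)-y_1(P_1^-).$$
Consecutive terms differ by at most $4$, alternately by Lemma 16(2) applied to two links and by Lemma 17. Put
$$\sigma_j=y_1(P_j^+)+y_1(P_j^-)-2y_1(O).$$
We get $\sigma_1\le28$. Adding the two folds, each with error $2$, gives $\sigma_{j+1}\le\sigma_j+4$. Hence $\sigma_j\le4r+24<2(K-2)$ for all $j$.

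Call a literal *high* if its block $P$ satisfies $y_1(P)-y_1(O)\ge K-2$. A literal and its negation cannot both be high. By Lemma 16(2), every clause contains a high literal. Making all high literals true satisfies $\varphi$. □

### 3.4. Consequences.

*Proof of Theorem 4(2).* Replace each data point $x$ by the $d$ points $2x+\mathbf 1_{\{i\}}$. They lie in the closed unit ball around $2x$, and they span it. Indeed, if $z\in[0,1]^d$ and $\max z=1$, then $z=\bigvee_i(z_i-1+\mathbf 1_{\{i\}})$.

If $\varphi$ is satisfiable, scaling the classifier of Proposition 15 by $2$ gives margin at least $1$ on the new clouds. Conversely, a convex classifier separating the new clouds gives, after scaling back, a positive margin on the old ones. Then $\varphi$ is satisfiable by Proposition 18. The new entries are bounded by
$$R=16W=2^{r+4}(2r+15),$$
so the reduction is polynomial. This proves NP-hardness.

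SETH [5] asserts that there is no $\varepsilon'>0$ such that, for every fixed clause width, satisfiability on $N$ variables can be decided in time $O(2^{(1-\varepsilon')N})$. Here $r=\lceil N/Q\rceil$, and $d,p$ are polynomial in the size of $\varphi$. For $0<\varepsilon<Q$, an algorithm running in time $R^{Q-\varepsilon}(dp)^{O(1)}$ would decide satisfiability in time $2^{(1-\varepsilon/Q)N}|\varphi|^{O(1)}$, contradicting SETH.

If $n$ may vary, take the least $n\geq4$ with $Q\ge N$. Then $r=1$ and $R=544$. □

**Example 19.** The equality $\nu^*=\chi$ fails for four classes, without any complexity assumption. Take $n=4$, $r=1$ and the single clause $z_1$. The clouds of Section 3.1 lie in $\mathbb R^{30}$ and have $\nu^*\ge1$.

Suppose an ultrametric system has a positive margin. For a block $U$ of type $\{k,l,m\}$, evaluate $F^{kl}\le F^{km}\vee F^{ml}$ at $\pi(\mathbf e_{U,l})$. Lemma 16(1) gives
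$$\gamma^{kl}(U)-1<\max\big(\gamma^{km}(U)-2,\ \gamma^{ml}(U)\big).$$
Applying this to the pair with the largest $\gamma$, in both orders, shows that the three values differ by less than $1$. Following the four links through the three primed blocks, we get $y_1(P_1^+)-y_1(O)\le4\cdot2+3=11$. But the clause requires at least $K-2=15$. Hence $\chi=0$, and the best margin of linear machines on log paper tends to zero.

## 4. Pseudo-Polynomial Time for a Fixed Number of Classes

We now show that, for fixed $n$, the large numbers in our reduction are necessary unless P = NP. The classes are again indexed by $[n]$.

### 4.1. Certifying the absence of holes.

The following is a form of the tropical Farkas lemma; compare [10].

**Lemma 20.** *A wall system has no hole if and only if, for every map $h:[n]\to[n]$ without fixed points, there is $\alpha^h\in\mathbb R^n_{\max}$, not identically $-\infty$, such that*
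$$\max_k\big(\alpha_k^h+F_i^{h(k)k}\big)\le\max_k\big(\alpha_k^h+F_i^{kh(k)}\big)\qquad\text{for all }i\in[d].\tag{4.1}$$

*Proof.* Adding $x_i$ to (4.1) and maximizing over $i$ shows that $h(k)$ cannot beat $k$ at $x$ for all $k$ at once.

Conversely, suppose there is no hole. By (2.1), the inequalities
$$\big(e^{\beta F^{h(k)k}}-d\,e^{\beta F^{kh(k)}}\big)\cdot\xi>0\qquad(k\in[n])$$
have no solution $\xi>0$. By Gordan's theorem, some nontrivial nonnegative combination of these rows has no positive entry. Write its coefficients as $e^{\beta\alpha_k}$, with $\max_k\alpha_k=0$. Any limit point of $\alpha$ as $\beta\to\infty$ satisfies (4.1). □

### 4.2. Computing the margin.

*Proof of Theorem 4(3).* By Proposition 9 and Lemma 20, we must maximize $\nu\ge0$ over signed wall systems $F$ and multipliers $\alpha$ satisfying (2.2) and (4.1). If no positive $\nu$ is feasible, then $\nu^*=0$. Adding (2.2) for two points of different classes gives $\nu\le2R$.

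*Step 1: reduction to a grid.* After translations, all entries of $F$ and $\alpha$ are nonpositive. Fix which entries are infinite, and choose a dominating term on the larger side of each inequality. This expresses the feasible set as a finite union of pointed polyhedra. A positive optimum is therefore attained at a vertex.

There are at most $m=n(n-1)^n+1$ unknowns in $(\alpha,\nu)$, and at most $\Lambda=n(n-1)d+m$ unknowns in total. On the unknowns $F$, each row of the constraint matrix has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. This part of the matrix is totally unimodular. The remaining columns have entries in $\{0,\pm1\}$. Expanding along them bounds every minor by $\Lambda^m$ in absolute value.

The right-hand sides are integers bounded by $2R$. By Cramer's rule, for some positive integer $q\le\Lambda^m$, an optimal solution has all its entries in
$$\Omega_q=\{-\infty\}\cup\big(q^{-1}\mathbb Z\cap[-2R\Lambda^{m+1},2R\Lambda^{m+1}]\big).$$
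As $n$ is fixed, this solution has polynomial bit size, which proves membership in NP. We can also enumerate $q$, $\alpha$ and $\nu>0$ in time polynomial in $d$ and $R$. It remains to decide, for each choice, whether a suitable $F$ exists on the grid.

*Step 2: elimination.* Call a column $c=(c^{kl})_{k\ne l}$ with entries in $\Omega_q$ *admissible* if $\min(c^{kl},c^{lk})=-\infty$ for all pairs, and if $c$ satisfies (4.1) in place of $F_i$ for all $h$. There are polynomially many such columns.

For each $i\in[d]$, start with an ordered list $\mathcal L_i$ of all admissible columns. Let $\widehat F_i$ denote the entrywise maximum of the current list. Repeatedly delete a column $c$ from $\mathcal L_i$ if
$$\nu+c^{lk}+x_i>\widehat F^{kl}(x)\qquad\text{for some }k\ne l\text{ and }x\in X^k.$$
This stops in time polynomial in $d,p,R$. The lists stay nonempty, since the column that is identically $-\infty$ is never deleted. By induction, the column $F_i$ of a solution is never deleted from $\mathcal L_i$ either. So there is no solution if some $\widehat F^{kl}$ ends up identically $-\infty$. Otherwise $\widehat F$ is a wall system with margin at least $\nu$, though possibly not a signed one.

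*Step 3: restoring the signs.* In this last case we build a solution, using the left sum of Loho and Skomra [9]. Write $|c|^{kl}=c^{kl}\vee c^{lk}$. For each $i$ and each pair $\{k,l\}$, copy $(F_i^{kl},F_i^{lk})$ from the first column of $\mathcal L_i$ that maximizes $|c|^{kl}$. Then $F^{kl}$ and $F^{lk}$ have disjoint supports.

Fix $h$. For a column $c$, condition (4.1) says that
$$t(c)=\max_k\big(\alpha_k^h+|c|^{kh(k)}\big)$$
is attained by a term $\alpha^h_k+c^{kh(k)}$. We have $t(F_i)=\max_{c\in\mathcal L_i}t(c)$, and there is nothing to check if this is $-\infty$. Otherwise, let $c$ be the first column attaining it, and let $k$ satisfy $t(c)=\alpha_k^h+c^{kh(k)}$. Then $c$ maximizes $|c|^{kh(k)}$, and it is the first column to do so, since any maximizer also attains $t(F_i)$. Hence $F_i^{kh(k)}=c^{kh(k)}$, and $F_i$ satisfies (4.1).

Finally, let $x\in X^k$, and let $i$ attain $\widehat F^{kl}(x)$. Since $\nu>0$, we have $\widehat F_i^{kl}>\widehat F_i^{lk}$, so $F_i^{kl}=\widehat F_i^{kl}$. Thus $F^{kl}$ has nonempty support, and
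$$F^{kl}(x)=\widehat F^{kl}(x)\ge\nu+\widehat F^{lk}(x)\geq\nu+F^{lk}(x).$$
So $F$ is a solution. The largest accepted $\nu$ is $\nu^*$, and $\nu^*=0$ if none is accepted. □

**Remark 21.** The exponent of $R$ in this algorithm is $n^{O(n)}$, while our conditional lower bound is quadratic in $n$. We do not know the optimal exponent.
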